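# The Critical Link for Autoregression in the Shape of the Generalized Extreme Value Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the shape parameter of a generalized extreme value time series may depend on past observations before local asymptotic normality breaks down. For every autoregressive order, the critical growth of the feedback is $\sqrt{\log x/\log\log x}$. At this growth, an exponent $\alpha$ separates a regular region from a region with rate of convergence $n^{-1/\alpha}$ and a Poisson limit experiment. In the regular region the extremal index always equals one.

*MSC:* 62F12, 62M10, 62B15, 62G32

## 1 Motivation

Pupashenko, Ruckdeschel and Kohl (2015), henceforth PRK, gave sufficient conditions for $L_2$ differentiability of generalized linear models outside exponential families. Their main application is a time series with generalized extreme value (GEVD) or generalized Pareto (GPD) errors whose shape is driven by past observations. The aim is to steer the clustering of extremes while keeping local asymptotic normality (LAN), and with it Le Cam's optimality theory.

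They ask how much feedback such a model tolerates before the past becomes "over-informative". For the GEVD they propose feedback of order $\log\log x$ and check their conditions for a regressor with a fixed GEVD law. They leave stationarity open. They do not determine the largest admissible feedback, what happens beyond it, or whether admissible links produce clusters.

To our knowledge, later work has not answered these questions. Bücher and Segers (2017) showed that the i.i.d. GEVD model is $L_2$ differentiable exactly for shape $\xi>-1/2$. Zhao, Zhang and Chen (2018) treat a Fréchet autoregression with bounded feedback. D'Innocenzo et al. (2024) give sufficient conditions for a score-driven GPD shape. In regression, Bücher, Segers and Staud (2025) prove consistency for compact designs, and Reverbel and Segers (2026) allow unbounded covariates but keep the shape constant.

We answer the questions for GEVD shape autoregressions of any order. In the simplest critical model, the shape following a large observation $x$ is about $\beta_1\sqrt{\log x/\log\log x}$. Then LAN holds for $\beta_1<2$ and fails for $\beta_1>2$. In the second case the location can be estimated at rate $n^{-\beta_1^2/8+o(1)}$.

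The failure has an unexpected form. Every conditional distribution is regular, and its density vanishes to infinite order at its endpoint. Yet the series has the limit experiment of an i.i.d. Weibull location model with shape $\alpha=8/\beta_1^2$. This is the classical nonregular situation of Ibragimov and Has'minskii (1981, Ch. VI) and Smith (1985). Feedback among positive shapes thus imitates a GEVD with negative shape $-1/\alpha$, and our threshold $\alpha=2$ corresponds to the boundary $\xi=-1/2$.

The main work concerns the tail of the stationary shape. Logarithmic asymptotics for thin tails are known for affine recursions, see Goldie and Grübel (1996) and Kołodziejek (2018). We share with this literature the idea that a long run of large innovations produces a large value. Our recursion is nonlinear and of higher order, and the limit experiment also requires local increments of the logarithmic tail. The passage to experiments uses Hellinger processes in the manner of Jacod (1989).

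Section 2 states the results, Section 3 contains examples, and all proofs of the results are in the appendix.

## 2 Main Results

Let $G_t$ be i.i.d. standard Gumbel variables and $q(\xi,g)=\int_0^g e^{\xi s}\,ds$. The function $q$ is nondecreasing in both arguments, and $\mu+\sigma q(\xi,G_t)\sim{\rm GEVD}(\mu,\sigma,\xi)$. We consider

$$X_t=\mu+\sigma q(\xi_t,G_t),\qquad \xi_t=\ell(\beta^{\rm T}Z_t),\qquad Z_t=\big(1,\psi(X_{t-1}),\dots,\psi(X_{t-p})\big)^{\rm T}.\tag{2.1}$$

Here $G_t$ is independent of the past, $\beta=(\beta_0,\dots,\beta_p)$, and the parameter is $\theta=(\mu,\sigma,\beta)\in\mathbb R\times(0,\infty)^{p+2}$. We assume:

- **(L.1)** $\psi\colon\mathbb R\to[0,\infty)$ is continuous, nondecreasing and unbounded.
- **(L.2)** $\ell\colon(0,\infty)\to(0,\infty)$ is continuously differentiable, $\dot\ell>0$, and $s\dot\ell(s)/\ell(s)\to\rho\in[0,\infty)$ as $s\to\infty$.

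We call $\varphi=\ell(1+\psi)$ the *feedback*. Stationarity imposes no restriction on it.

**Proposition 2.1.** *Model (2.1) has a stationary solution, unique in law, and the chain $(X_t,\dots,X_{t-p+1})$ is uniformly ergodic. This remains true if scale and shape are arbitrary continuous functions of $Z_t$ with values in $(0,\infty)$ and $\mathbb R$.*

From now on the series is stationary. Write $P^n_\theta$ for the law of $(X_{1-p},\dots,X_n)$ and $f_{t,\theta}$ for the density of $X_t$ given the past.

**Definition 2.2.** The model is *$L_2$ differentiable* at $\theta$ if, for a square integrable score $\Lambda_t$,

$${\rm E}_\theta\int\Big(\sqrt{f_{t,\theta+h}}-\sqrt{f_{t,\theta}}\,\big(1+\tfrac12h^{\rm T}\Lambda_t\big)\Big)^2dx=o(|h|^2).$$

It is *LAN* at $\theta$ if, for some finite matrix $\mathcal I$ and all $h$,

$$\log\frac{dP^n_{\theta+h/\sqrt n}}{dP^n_\theta}=h^{\rm T}\Delta_n-\tfrac12h^{\rm T}\mathcal Ih+o_P(1),\qquad \Delta_n\Rightarrow N(0,\mathcal I).$$

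**Proposition 2.3.** *The following are equivalent:*

1. *the model is $L_2$ differentiable at $\theta$;*
2. *the model is LAN at $\theta$;*
3. ${\rm E}_\theta\,\xi_0^2\,\Gamma(1+2\xi_0)<\infty$.

*If they hold, $\mathcal I$ is nonsingular. Otherwise, changing $\mu$ by $h/\sqrt n$, $h\ne0$, gives asymptotically singular laws. For known $\mu$, the same holds with ${\rm E}_\theta\Gamma(1+2\xi_0)<\infty$ in 3 and with changes of $\sigma$.*

### 2.1 The Critical Link

Condition 3 involves the stationary law, which is not explicit. To evaluate it, we assume in Sections 2.1 and 2.2 that the limit

$$\kappa=\lim_{x\to\infty}\frac{\varphi(x)}{\sqrt{\log x/\log\log x}}\in[0,\infty]$$

exists. For $v\in[0,\infty)^p$ put $H(v)=\big(\sum_{j=1}^p\beta_jv_j^{1/\rho}\big)^\rho$ if $\rho>0$, and $H(v)=\max_jv_j$ if $\rho=0$.

**Definition 2.4.** A pair of nonnegative sequences $(u_k)_{k\ge0}$, $(e_k)_{k\ge1}$ is *admissible* if $u$ is bounded and

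$$u_k\le H\big(\sqrt{u_{k+1}e_{k+1}},\dots,\sqrt{u_{k+p}e_{k+p}}\big)\qquad\text{for all }k\ge0.\tag{2.2}$$

Let $A$ be the infimum of $\sum_ke_k$ over admissible pairs with $u_0\ge1$. The *endpoint exponent* is $\alpha=2A/\kappa^2\in[0,\infty]$.

**Theorem 2.5.** *We have $0<A<\infty$, and the following hold.*

*(a) As $z\to\infty$,*
$$\frac{-\log P(\xi_0>z)}{z\log z}\to\alpha .$$

*(b) The model is $L_2$ differentiable and LAN at $\theta$ if $\alpha>2$, and it is neither if $\alpha<2$, whether or not $\mu$ is known. In particular, LAN holds everywhere if $\kappa=0$ and nowhere if $\kappa=\infty$.*

*(c) If $p=1$, then $\alpha=8/(\kappa\beta_1^\rho)^2$. If $\rho=1$, then $A$ is the largest $s_0>0$ for which the sequence*

$$s_k=\tfrac14(\beta_1s_{k-1}+\dots+\beta_ps_{k-p})^2\quad(k\ge1),\qquad s_k=0\quad(k<0),\tag{2.3}$$

*is bounded.*

### 2.2 Beyond the Threshold

Given the past, $X_t$ has lower endpoint $m_t=\mu-\sigma/\xi_t$. Its distance from this endpoint is

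$$D_t=X_t-m_t=(\sigma/\xi_t)\,e^{\xi_tG_t}.\tag{2.4}$$

Let $F$ be the stationary distribution function of $D_t$. To identify the limit experiment, we require that the feedback is smooth at infinity and that only observations above a threshold feed back:

- **(S.1)** $\rho>0$, the function $\Psi(y)=\psi(e^y)$ is continuously differentiable for large $y$, and $y\dot\Psi(y)/\Psi(y)\to1/(2\rho)$.
- **(S.2)** $\psi$ is constant on $(-\infty,x_0]$ for some $x_0>\mu$.

**Theorem 2.6.** *Assume (S.1), (S.2) and $0<\alpha<2$. Then $F$ is regularly varying at $0$ with index $\alpha$. Define $d_n$ by $nF(d_n)=1$, so that $n^{1/\alpha}d_n$ is slowly varying. Then the experiments*

$$\big(P^n_{(\mu+hd_n,\,\sigma,\,\beta)}:h\in\mathbb R\big)$$

*converge weakly to the experiment of observing a Poisson process on $\mathbb R$ with intensity*

$$\lambda_h(x)=\alpha(x-h)^{\alpha-1}\mathbf 1_{\{x>h\}}.$$

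For the identity link, the fast rate persists when all parameters are unknown.

**Theorem 2.7.**

*(a) If $0<\alpha<2$ and $|\theta_n-\theta|\le n^{-1/\alpha-\varepsilon}$ for some $\varepsilon>0$, then $P^n_{\theta_n}-P^n_\theta\to0$ in total variation.*

*(b) Let $\ell(s)=s$ and $0<\kappa<\infty$. There is an estimator $(\hat\mu_n,\hat b_n)$, depending only on the data, $p$ and $\psi$, such that for every $\theta$ and every $\varepsilon>0$,*
$$|\hat\mu_n-\mu|+|\hat b_n-\beta/\sigma|=o_P(n^{-1/\alpha+\varepsilon}).$$

*(c) If $\kappa=\infty$ and $(\sigma,\beta)$ is known, then $\min_{t\le n}(X_t+\sigma/\xi_t)-\mu=o_P(n^{-M})$ for every $M$.*

### 2.3 Clustering of Extremes

For the GEVD with constant scale, LAN and clustering through the shape exclude each other.

**Theorem 2.8.** *Suppose that the model is LAN at $\theta$, if only in the parameter $\sigma$. Then $P(X_j>x\mid X_0>x)\to0$ as $x\to\infty$ for every $j\ge1$. Moreover, the extremal index is one:*

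$$nP(X_0>x_n)\to\tau\in(0,\infty)\quad\Longrightarrow\quad P\big(\max_{t\le n}X_t\le x_n\big)\to e^{-\tau}.$$

*This remains true if $\xi_t$ is any continuous function of $Z_t$ that is bounded below by a positive constant.*

**Remark 2.9.** On the boundary $\alpha=2$, Proposition 2.3 still applies, but we do not evaluate its moment condition. Feedback in the scale is covered only by Proposition 2.1. Negative coefficients are covered only by that proposition and Theorem 2.8. Since iterated logarithms are involved, the limits above may be approached very slowly.

## 3 Examples

**Example 3.1 (Logarithmic regressors).** Let $\psi=\log^+$. For positive arguments, the link of PRK is $\ell(s)=\log(1+s+s^2/2)$. It has $\kappa=0$, so the stationary series is LAN for every order and all positive coefficients. Its extremal index is one.

Much larger links are allowed: $\ell(s)=s^\rho$, $\rho>0$, gives LAN if and only if $\rho<1/2$. The link $\ell(s)=\sqrt{s/\log(e+s)}$ is critical. For $p=1$ it has $\alpha=8/\beta_1$, and Theorem 2.6 applies when $\beta_1>4$ and $\mu<1$.

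**Example 3.2 (Identity link with critical regressors).** Let $\ell(s)=s$ and $\psi(x)=\sqrt{y/\log(e+y)}$ with $y=\log^+x$. Then $\kappa=1$, and for $p=1$ we obtain $\alpha=8/\beta_1^2$.

For general $p$, run (2.3) from $s_0=1$ and let $s^*=4/(\beta_1+\dots+\beta_p)^2$. If $p$ consecutive terms lie below $s^*$, the sequence tends to zero, also for slightly larger $s_0$, so $\alpha>2$. If $p$ consecutive terms lie above $s^*$, it diverges and $\alpha<2$.

For $\beta_1=\beta_2=1.2$ we find $s_1=0.36$ and $s_2\approx0.666$, against $s^*\approx0.694$, so LAN holds. For $\beta_1=\beta_2=1.3$ we find $s_2\approx0.855$ and $s_3\approx0.689$, against $s^*\approx0.592$, so LAN fails.

**Example 3.3 (GPD errors).** The obstruction in Theorem 2.8 comes from the moving endpoint, and it disappears for the GPD. In (2.1), let $G_t$ be standard exponential, let $\mu=0$ be known, and take
$$\xi_t=\beta_0+\beta_1\log(1+X_{t-1}),\qquad 0<\beta_1<e^{-\Gamma'(1)}\approx1.781 .$$

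Then $\log(1+X_t)\le\xi_tG_t+C$. Choose $s\in(0,1)$ with $\beta_1^s\Gamma(1+s)<1$. The function $1+\log^s(1+x)$ satisfies a geometric drift condition, and the transition densities are bounded below on compact sets. Hence the chain is geometrically ergodic, locally uniformly in $\theta$.

In the coordinates $(\log\sigma,\log\xi)$, the GPD information has the bounded diagonal entries $1/(1+2\xi)$ and $2\xi^2/((1+\xi)(1+2\xi))$. So (A.3) below holds without $J$, and LAN follows as in Section A.2.

On the other hand, for large $x$, the events $X_0>x$ and $G_1>1+2/\beta_1$ together force $X_1>x$. Thus $P(X_1>x\mid X_0>x)\ge c>0$. Counting last exceedances of runs gives $P(\max_{t\le n}X_t>x_n)\le(1-c)\tau+o(1)$, which for small $\tau$ rules out extremal index one.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. We put $\xi_*=\ell(\beta_0)$. Then $\xi_t\ge\xi_*$, and $m_t$ is bounded.

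### A.1 Proof of Proposition 2.1 and an auxiliary lemma

We have $X_t\le\mu$ exactly when $G_t\le0$. So from any state, the chain lies in $(-\infty,\mu]^p$ after $p$ steps with probability $e^{-p}$. On this set the regressors are bounded, and scale and shape range over a compact set. The conditional densities are therefore bounded below on some interval $[\mu-\varepsilon,\mu]$. Hence the $2p$-step kernel dominates a fixed multiple of Lebesgue measure on $[\mu-\varepsilon,\mu]^p$. This is Doeblin's condition. ∎

We record two consequences. First, the series is geometrically $\phi$-mixing. So for $U_t=U(X_{t-p},\dots,X_t)$,

$${\rm Var}\sum_{t\le n}U_t\le Cn\,{\rm E}U_0^2,\tag{A.1}$$

with $C$ independent of $U$.

Second, the Doeblin constant is locally uniform in $\theta$. With kernels $K_\theta$ and stationary laws $\pi_\theta$, this gives
$$\|\pi_{\theta'}-\pi_\theta\|\le Ce^{-ck}+k\|\pi_\theta K_{\theta'}-\pi_\theta K_\theta\|$$
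for all $k$. By Scheffé's lemma, $\pi_\theta$ is continuous in total variation.

The next lemma is a discrete-time instance of the Hellinger process method.

**Lemma A.1.** *Let $\theta_{n,i}\to\theta$ for $i=0,\dots,k$, where $k\geq1$, and let $a_i>0$ sum to one. Put $\gamma_{n,t}=1-\int\prod_if_{t,\theta_{n,i}}^{a_i}dx$. If $\prod_{t\le n}(1-\gamma_{n,t})\to c_0\in[0,1]$ in $P^n_{\theta_{n,0}}$-probability, then $\int\prod_i(dP^n_{\theta_{n,i}})^{a_i}\to c_0$.*

*Proof.* By continuity of $\pi_\theta$, we may give all chains the same initial law. Work under $\theta_{n,0}$ and set

$$L_t=\prod_{s\le t}\prod_{i\ge1}\Big(\frac{f_{s,\theta_{n,i}}}{f_{s,\theta_{n,0}}}(X_s)\Big)^{a_i},\qquad R_t=\prod_{s\le t}(1-\gamma_{n,s})>0.$$

The integral in question is ${\rm E}L_n$. The process $R$ is predictable and nonincreasing, and $L/R$ is a martingale with mean one. By Hölder's inequality, ${\rm E}L_\nu^{1/(1-a_0)}\le1$ for every stopping time $\nu\le n$. So these variables are uniformly integrable.

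If $c_0=0$, then $L_n=(L_n/R_n)R_n\to0$ in probability, hence in mean.

If $c_0>0$, take the stopping time $\nu=\max\{t\le n:R_t\ge c_0/2\}$. Then $P(\nu=n)\to1$, and $L_\nu/R_\nu$ is uniformly integrable with mean one. Hence ${\rm E}L_n={\rm E}[(L_\nu/R_\nu)R_\nu]+o(1)\to c_0$. ∎

### A.2 Proof of Proposition 2.3

The GEVD family is $L_2$ differentiable for $\xi>-1/2$, with the pointwise scores as derivative (Bücher and Segers, 2017, Prop. 3.2). In terms of the standard exponential variable $V=e^{-G}$,

$$\Lambda_\mu=\frac{(1+\xi-V)V^\xi}{\sigma},\qquad\Lambda_\sigma=\frac{1-V}{\sigma\xi}-\frac{\Lambda_\mu}{\xi},\qquad J(\xi):={\rm E}\Lambda_\mu^2=\frac{(1+\xi)^2\,\Gamma(1+2\xi)}{\sigma^2}.\tag{A.2}$$

*3 ⇒ 1.* Fix the past and let primes refer to $\theta'=\theta+h$, with $h$ small. All $\beta_j$ are positive, and $s\dot\ell(s)/\ell(s)$ is bounded on $[\beta_0/2,\infty)$. Hence

$$|\log(\xi_t'/\xi_t)|\le C|h|,\qquad|m_t'-m_t|\le|\mu'-\mu|+C|h|/\xi_t.$$

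We pass from $f_{t,\theta}$ to $f_{t,\theta'}$ in two steps. First translate by $m_t'-m_t$. This moves the root density by at most $\frac12\sqrt{J(\xi_t)}\,|m_t'-m_t|$ in $L_2$.

Then change the law of $\log D_t$, which is Gumbel with location $\log(\sigma/\xi_t)$ and scale $\xi_t$. The Gumbel location-scale family has finite information, so this moves the root density by at most $C|h|$. Altogether,

$$\delta_t^2(\theta'):=\int\big(\sqrt{f_{t,\theta'}}-\sqrt{f_{t,\theta}}\big)^2dx\le C|h|^2\big(1+J(\xi_t)\big).\tag{A.3}$$

For known $\mu$, we may replace $J(\xi_t)$ by $J(\xi_t)/\xi_t^2$. For each fixed past, the chain rule gives $L_2$ differentiability. Dominated convergence now yields statement 1.

In the coordinates $(m,\log(\sigma/\xi),\xi)$, the GEVD scores are multiples of $(1+\xi-V)V^\xi$, $1-V$ and $1+(1-V)\log V$. These are linearly independent. Also $\dot\ell>0$, and $Z_t$ is not confined to a proper subspace, because the lagged observations have a positive density on $(\mu,\infty)^p$. So $\mathcal I={\rm E}\Lambda_t\Lambda_t^{\rm T}$ is nonsingular.

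*1 ⇒ 2.* A stationary ergodic Markov model that is $L_2$ differentiable, and whose initial law is continuous in total variation, is LAN with $\Delta_n=n^{-1/2}\sum_t\Lambda_t$. This is the standard martingale form of Le Cam's expansion, see Swensen (1985, Lemma 1).

*2 ⇒ 3.* Suppose 3 fails, and let $\theta_n$ change $\mu$ by $h/\sqrt n$. For each past, $n\delta_t^2(\theta_n)\to h^2J(\xi_t)/4$. By bounded convergence and the ergodic theorem, for every $M$,

$$\frac1n\sum_{t\le n}\min\{n\delta_t^2(\theta_n),M\}\to{\rm E}\min\{h^2J(\xi_0)/4,M\}\quad\text{in probability.}$$

Hence $\sum_t\delta_t^2(\theta_n)\to\infty$. By Lemma A.1 with $a_0=a_1=1/2$, the laws are asymptotically singular, whereas LAN implies contiguity. For known $\mu$, change $\sigma$ instead. By (A.2), ${\rm E}\Lambda_\sigma^2=\infty$ exactly when ${\rm E}\Gamma(1+2\xi_0)=\infty$. ∎

### A.3 Proof of Theorem 2.5

The function $H$ is continuous, monotone and homogeneous of degree one. So admissible pairs form a cone, and each satisfies $\sum_ke_k\ge Au_0$.

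The pair $u_k=2^{-k}$, $e_k=C2^{-k}$ is admissible for large $C$, whence $A<\infty$. Taking suprema in (2.2) gives $\sup u\le H(1,\dots,1)^2\sup e$, whence $A>0$.

Write $\bar z=z\log z$. We use three estimates. For all $\eta\in(0,1)$ and $y>0$,

$$(1-\eta)H_t-C_\eta\le\xi_t\le(1+\eta)H_t+C_\eta,\qquad H_t:=H\big(\varphi(X_{t-1}),\dots,\varphi(X_{t-p})\big),\tag{A.4}$$

$$\xi_tG_t^+-\log^+\xi_t-C\le\log^+X_t\le\xi_tG_t^++C,\tag{A.5}$$

$$\varphi\big(\exp(yz\bar z)\big)/z\to\kappa\sqrt{y/2}\qquad(z\to\infty).\tag{A.6}$$

For (A.4), take any sequence of states with $s=\max_j(1+\psi(x_j))\to\infty$ and $(1+\psi(x_j))/s\to y_j$. By regular variation, both $\xi_t/\ell(s)$ and $H_t/\ell(s)$ tend to $(\sum_j\beta_jy_j)^\rho>0$. For bounded $s$, both $\xi_t$ and $H_t$ are bounded. Estimate (A.5) follows from (2.4), and (A.6) from the definition of $\kappa$.

**Upper bound in (a).** There is nothing to prove for $\kappa=\infty$. For $M\ge1$ and $z\ge e$, let

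$$B_z=\{G_{-k}\le Mk\bar z\text{ for all }k\ge1\},\qquad S_K=\sum_{k=1}^KG^+_{-k}.$$

Then $P(B_z^c)\le2e^{-M\bar z}$.

**Lemma A.2.** *Let $\kappa<\infty$. Outside a null set that depends only on the remote past, the following hold.*

*(i) On $B_z$, we have $\xi_{-k}\le C_M(k+1)z$ for all $k\ge0$.*

*(ii) For each $a<\alpha$ there is $K$ such that $S_K\ge a\bar z$ on $B_z\cap\{\xi_0>z\}$ for all large $z$.*

*Proof.* (i) Distinguishing $\log^+x\le z$ from $\log^+x>z$ gives
$$\varphi(x)\le C\big(z+\sqrt{\log^+x/\log z}\,\big).$$
Put $W_k=\max\{1,\xi_{-k}/((k+1)z)\}$. On $B_z$, (A.4) and (A.5) give $W_k\le C\max_{j\le p}\sqrt{W_{k+j}}$, with $C$ depending on $M$.

If some $W_k$ exceeds $C^2$, iteration produces indices with gaps at most $p$ along which $W\to\infty$. Then $\max_{j\le p}\xi_{-i-j}\to\infty$ as $i\to\infty$. By stationarity this is a null event.

(ii) Otherwise there are levels $z_K\to\infty$ and sample points in $B_{z_K}\cap\{\xi_0>z_K\}$ with $S_K<a\bar z_K$. Along a diagonal subsequence,
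$$\xi_{-k}/z_K\to u_k\le C_M(k+1),\qquad G^+_{-k}/\bar z_K\to g_k,$$
with $u_0\ge1$ and $\sum_kg_k\le a$. By (A.4)–(A.6), the pair $(u,\kappa^2g/2)$ satisfies (2.2).

In particular $u_k\le C\max_{j\le p}\sqrt{u_{k+j}}$. Iterating this and using the linear growth bound gives $u_k\le C^2$. So the pair is admissible, and $A\le\kappa^2a/2$. This contradicts $a<\alpha$. ∎

Since ${\rm E}e^{sG_0^+}<\infty$ for $s<1$, Markov's inequality gives $P(S_K\ge a\bar z)\le e^{-(a+o(1))\bar z}$. Taking $M>a$, we get $P(\xi_0>z)\le e^{-(a+o(1))\bar z}$ for every $a<\alpha$.

**Lower bound in (a).** Let $0<\kappa<\infty$. Only lower bounds on $\varphi$ will be used, so the case $\kappa=\infty$ follows by substituting arbitrarily large finite values.

Fix $a>\alpha$. Choose $(u,g)$ and $\eta>0$ such that $(u,\kappa^2g/2)$ is admissible and

$$u_0>1,\qquad\sum_kg_k<a,\qquad u_k>0,\qquad g_k\ge\eta2^{-k}.\tag{A.7}$$

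The last two properties are obtained by taking coordinatewise maxima with a small multiple of the geometric pair above. This preserves admissibility.

Let $N=\lceil\log_2z\rceil$ and
$$B_z'=\{G_{-k}\ge1+g_k\bar z\text{ for }1\le k\le N\}.$$
As $P(G_0>x)\ge e^{-x}/2$ for $x\ge0$, we have $P(B_z')\ge e^{-a\bar z}$ for large $z$.

We first show that $\xi_{-k}\ge c2^{-k}z$ on $B_z'$ for all $k\ge0$. For $k\ge N$ this holds if $c\le\xi_*$. By (A.4), (A.5) and $\xi_t\ge\xi_*$, there is $c_1>0$ such that

$$\xi_t\ge c_1\sqrt{y/\log(e+y)}\qquad\text{whenever }0\le y\le\xi_{t-1}(G_{t-1}-1).$$

If the claim holds at $k+1\le N$, use $y=c\eta4^{-k-1}z\bar z$. For large $z$ we have $\log(e+y)\le3\log z$, and so $\xi_{-k}\ge c_1\sqrt{c\eta/12}\;2^{-k}z$. This closes the induction if $c\le c_1^2\eta/12$.

Now let
$$v_k=\liminf_{z\to\infty}\ \operatorname*{ess\,inf}_{B'_z}\ \xi_{-k}/z\in[c2^{-k},\infty].$$
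By (A.4)–(A.6), the pair $(v,\kappa^2g/2)$ satisfies the reverse of (2.2). Hence the ratios $r_k=u_k/v_k$ obey $r_k\le\max_{j\le p}\sqrt{r_{k+j}}$ and $r_k\le C2^k$. After $i$ iterations, $r_k\le(C2^{k+ip})^{2^{-i}}$, which tends to one.

Thus $v_k\ge u_k$ for all $k$. In particular $\xi_0>z$ on $B_z'$ for large $z$, which proves (a).

**Part (b)** follows from (a) and Proposition 2.3, because $\log\Gamma(1+2z)\sim2z\log z$.

**Part (c).** Let $\rho=1$. Suppose first that $(s_k)$ is bounded, and take an admissible pair with $\sum_ke_k<\infty$. Then $u_k\to0$. Multiply (2.2) by $s_k$ and sum over $k\le N$:

$$\sum_{k=0}^Ns_ku_k\le\sum_{i=1}^{N+p}2\sqrt{s_iu_ie_i}\le\sum_{i=1}^{N+p}(s_iu_i+e_i).$$

Cancelling and letting $N\to\infty$ gives $s_0u_0\le\sum_ie_i$. Hence $s_0\le A$.

Suppose next that $(s_k)$ is unbounded, and choose $N\ge1$ with $s_N>A$. Let $(u_{N+k})_{k\ge0}$, $(e_{N+k})_{k\ge1}$ be an admissible pair with $u_N=1$ and $\sum_{i>N}e_i<s_N$. Extend it backwards by

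$$u_k=\sum_{j\le\min(p,N-k)}\beta_j\sqrt{s_{k+j}}\;u_{k+j}\quad(0\le k<N),\qquad e_k=s_ku_k\quad(1\le k\le N).$$

The extended pair is admissible, and $\sum_{k<N}s_ku_k=2\sum_{i=1}^Ns_iu_i$. Therefore
$$s_0u_0=\sum_{i\le N}e_i+s_N>\sum_ie_i\ge Au_0,$$
so $s_0>A$.

For $p=1$ and any $\rho$, the function $H$ is linear with coefficient $\beta_1^\rho$. The recursion is then bounded exactly for $s_0\le4\beta_1^{-2\rho}$. ∎

### A.4 Proof of Theorem 2.6

Write $T(z)=-\log P(\xi_0>z)$ and $z[s]=z(1+s/\log z)$.

**Step 1: Increments of the tail.** We show that, for each real $s$,

$$T(z[s])-T(z)=(\alpha s+o(1))\,z.\tag{A.8}$$

Let $\tau_r$ multiply the positive variables among $G_{-1},\dots,G_{-K}$ by $r$, leaving the earlier past unchanged. The form of the Gumbel density gives, for $r\in[1/2,2]$ and every event $B$,

$$P(\tau_rB)\ge(2e)^{-K}\,{\rm E}\big[e^{-(r-1)S_K};B\big].\tag{A.9}$$

We next find the effect of $\tau_r$ on $\xi_0$. Write $O^*(z^b)$ for a term that is $O(z^{b-\delta})$ for some $\delta\in(0,b)$. Let $h\ge0$ be nondecreasing with $x\dot h(x)/h(x)\to c>0$. For $0\le x,x'\le z^{b+o(1)}$, bounded $r\ge1$ and any $\eta'>0$,

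$$\begin{aligned}x'\le rx+O^*(z^b)\ &\Longrightarrow\ h(x')\le r^{c+\eta'}h(x)+O^*(z^{bc}),\\ x'\ge rx-O^*(z^b)\ &\Longrightarrow\ h(x')\ge r^{c-\eta'}h(x)-O^*(z^{bc}).\end{aligned}$$

Indeed, if $x\ge z^{b-\delta/2}$, the error is a relative error $O(z^{-\delta/2})$, and we integrate $\dot h/h$. Otherwise $h(x)$ is itself $O^*(z^{bc})$, and in the first line so is $h(x')$.

Let primes denote values after applying $\tau_r$, $r\in[1,2]$, to a point of $B_z$. Lemma A.2(i) applies to both points, with $2M$ in place of $M$. For both points and $1\le k\le K+p$, (A.5) gives
$$\log^+X_{-k}=\xi_{-k}G^+_{-k}+O(\log z),\qquad\psi(X_{-k})=\Psi(\log^+X_{-k})+O(1).$$
Apply the two implications first to $\Psi$ with $b=2$, and then to $\ell$ with $b=1/\rho$. Up to errors $O^*(z)$ and an arbitrarily small loss in the exponent, we obtain for $\omega\ge0$:

- If $\xi'_{-k-j}\le r^\omega\xi_{-k-j}$ for $1\le j\le p$, then $\xi'_{-k}\le r^{(1+\omega)/2}\xi_{-k}$.
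- If $\xi'_{-k-j}\ge r^\omega\xi_{-k-j}$ for $1\le j\le p$, and $k+p\le K$, then $\xi'_{-k}\ge r^{(1+\omega)/2}\xi_{-k}$.

Both inductions start from $\omega=0$, because $\xi'_{-k}=\xi_{-k}$ for $k\ge K$ and $\xi'_{-k}\ge\xi_{-k}$ for all $k$. The iterates of $\omega\mapsto(1+\omega)/2$ increase to one. So for given $\eta>0$ and $K$ large,

$$r^{1-\eta}\xi_0-O^*(z)\le\xi_0'\le r\xi_0+O^*(z).\tag{A.10}$$

Take $M>\alpha$ and put
$$C_z=B_z\cap\{\xi_0>z\}\cap\{|S_K/\bar z-\alpha|\le\eta\}.$$
For $K$ large, Lemma A.2(ii), the tail bound for $S_K$ and Theorem 2.5(a) give $P(C_z)\sim P(\xi_0>z)$.

Let $s>0$. For $r=1+s/((1-2\eta)\log z)$, (A.10) gives $\tau_rC_z\subset\{\xi_0>z[s]\}$. By (A.9),

$$T(z[s])-T(z)\le\frac{\alpha+\eta}{1-2\eta}\,sz+O(1).$$

For $r=1+(1-\eta)s/\log z$, (A.10) gives $\tau_{1/r}C_{z[s]}\subset\{\xi_0>z\}$. By (A.9),

$$T(z[s])-T(z)\ge\big((1-\eta)(\alpha-\eta)s+o(1)\big)z.$$

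Letting $\eta\downarrow0$ proves (A.8) for $s>0$. For $s<0$, apply this at the base point $z[s]$ and use monotonicity of $T$.

**Step 2: The shape given a small distance to the endpoint.** By (2.4),
$$P(D_0\le d\mid\xi_0=\xi)=e^{-w},\qquad w=w(\xi,d)=\big(\sigma/(\xi d)\big)^{1/\xi}.$$
For small $d$, define the large number $z=z(d)$ by $d=(\sigma/z)(\alpha z)^{-z}$. Then $\log w(\xi,d)=(z\log(\alpha z)+\log(z/\xi))/\xi$. Consequently, as $d\downarrow0$,

$$w(z[s],d)=(\alpha e^{-s}+o(1))z,\qquad w(z[-t],d)\ge\alpha ze^{t/2}\quad(0\le t<\log z),\tag{A.11}$$

the first relation holding locally uniformly in $s$. We claim that, for every $\varepsilon>0$,

$${\rm E}\big[(1+w)^3e^{-w};\ \xi_0\notin(z[-\varepsilon],z[\varepsilon]]\,\big]=o(F(d)).\tag{A.12}$$

The range $z<\xi_0\le z[1]$ shows that $F(d)\ge\exp\{-T(z)-(\alpha+o(1))z\}$. We compare this with three ranges.

- *Central range.* By (A.8) and (A.11), an interval $(z[s],z[s']]$ contributes at most $\exp\{-T(z)-\alpha(s+e^{-s'}+o(1))z\}$. Since $s+e^{-s}>1$ for $s\ne0$, finitely many short intervals dispose of any compact set of values $s\ne0$.
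- *Right range.* The range $\xi_0>z[2]$ contributes at most $\exp\{-T(z)-(2\alpha+o(1))z\}$.
- *Left range.* Summing (A.8) with $s=1$ over consecutive intervals gives $T(z)-T(y)\le C((z-y)\log z+z)$ for $0\le y\le z$. So $(z[-t-1],z[-t]]$ contributes at most $C\exp\{-T(z)+C(t+2)z-\alpha ze^{t/2}/2\}$. For a large fixed $t_0$, the sum over integers $t\ge t_0$ is at most $\exp\{-T(z)-2\alpha z\}$.

This proves (A.12). On the remaining interval, $w/\xi_0$ lies within a factor $e^{\varepsilon+o(1)}$ of $\alpha$.

The conditional density of $D_0$ is $f_\xi(x)=e^{-w}w/(\xi x)$, with $w=w(\xi,x)$. Hence
$$xF'(x)={\rm E}[e^{-w}w/\xi_0]\sim\alpha F(x)\qquad(x\downarrow0),$$
and $F$ is regularly varying with index $\alpha$. Moreover,

$${\rm E}\frac{f'_{\xi_0}(x)^2}{f_{\xi_0}(x)}=x^{-3}\,{\rm E}\Big[e^{-w}\frac w{\xi_0}\Big(\frac{w-1}{\xi_0}-1\Big)^2\Big]\le Cx^{-3}F(x)\qquad(x>0).\tag{A.13}$$

For small $x$ this follows from (A.12). For the other $x$, the bracket is bounded and $F$ is bounded below.

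**Step 3: The Hellinger process.** Fix $h_0,\dots,h_k$ and positive weights $a_i$ with sum one. Put $\chi(y)=\sum_ia_iy_i-\prod_iy_i^{a_i}$. Then

$$0\le\chi(y)\le C\sum_i(\sqrt{y_i}-\sqrt{y_0})^2.\tag{A.14}$$

To see this, normalize $\max_iy_i=1$ and note that $\chi$ vanishes to second order on the diagonal.

Let $f_{n,\xi}(x)=d_nf_\xi(d_nx)$. As a function of the observed past, $\xi_t$ does not depend on $\mu$. So for the locations $\mu+h_id_n$, the quantities in Lemma A.1 are

$$\gamma_{n,t}=\int\chi\big((f_{n,\xi_t}(x-h_i))_i\big)\,dx.$$

We show that, in $P_\theta^n$-probability,

$$\sum_{t\le n}\gamma_{n,t}\to\gamma:=\int\chi\big((\lambda_{h_i}(x))_i\big)\,dx,\qquad\max_{t\le n}\gamma_{n,t}\to0.\tag{A.15}$$

Here $\gamma<\infty$ by (A.14) and $\alpha<2$.

Let $z=z(d_n)$ and $I_n=(z[-\varepsilon_n],z[\varepsilon_n]]$, where $\varepsilon_n\downarrow0$ so slowly that (A.12) persists. Put $U_n(\xi)=e^{-w(\xi,d_n)}\mathbf 1_{I_n}(\xi)$. Then $n{\rm E}U_n(\xi_0)\to1$ and $\sup U_n\to0$. By (A.1), $\sum_tU_n(\xi_t)\to1$ in probability.

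For each $x>0$, uniformly in $\xi\in I_n$,

$$w(\xi,d_nx)=w(\xi,d_n)\,x^{-1/\xi}=w(\xi,d_n)-\alpha\log x+o(1).$$

Hence $f_{n,\xi}(x)/U_n(\xi)\to\lambda_0(x)$, and the integral of this ratio over $(0,x]$ tends to $x^\alpha$. By Scheffé's lemma, the convergence holds in $L_1$ on bounded intervals, uniformly in $\xi\in I_n$.

Fix $R>2\max_i|h_i|$ and split $\sum_t\gamma_{n,t}$ into three parts.

- *The part $x\le R$, $\xi_t\in I_n$.* By homogeneity and $L_1$ continuity, it converges to $\int_{-\infty}^R\chi((\lambda_{h_i})_i)\,dx$. Its summands tend to zero uniformly.
- *The part $x\le R$, $\xi_t\notin I_n$.* Its mean is at most
$$nP(D_0\le2Rd_n,\ \xi_0\notin I_n)=nF(2Rd_n)-(2R)^\alpha+o(1)\to0.$$
- *The part $x>R$.* By (A.14), the Cauchy–Schwarz inequality and (A.13), its mean is at most
$$Cnd_n^2\int_{Rd_n/2}^\infty x^{-3}F(x)\,dx.$$
By Karamata's theorem, this tends to $C(R/2)^{\alpha-2}/(2-\alpha)$.

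Letting $R\to\infty$ proves (A.15).

**Step 4: Conclusion.** Lemma A.1 requires (A.15) under the location $\mu+h_0d_n$. By (S.2), the censored series $\max(X_t,x_0)$ is Markov of order $p$ and determines all $\xi_t$.

Its location score is bounded, uniformly in the past and in $\mu'$ near $\mu$. Above $x_0$, (A.2) bounds the score by $(1+\xi)/(\sigma+\xi(x_0-\mu'))$. The atom at $x_0$ has mass at least $e^{-1}$, and the derivative of this mass is at most $1/\sigma$ in absolute value.

So the one-step squared Hellinger distances of the censored series are uniformly $O(d_n^2)$. Since $nd_n^2\to0$, its laws under $\mu$ and $\mu+h_0d_n$ merge in total variation, and (A.15) carries over.

By Lemma A.1, the Hellinger transforms converge to $e^{-\gamma}$. This is the Hellinger transform of the Poisson processes with intensities $\lambda_{h_i}$. Convergence of the Hellinger transforms of all finite subexperiments is equivalent to weak convergence of experiments (Le Cam and Yang, 2000, Ch. 3). ∎

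### A.5 Proof of Theorem 2.7

**(a)** Let $0<a<\alpha$. From (A.3) and $\delta_t^2\le2$ we obtain
$$\delta_t^2(\theta_n)\le C|\theta_n-\theta|^a\big(1+J(\xi_t)\big)^{a/2}.$$
The last factor is integrable by Theorem 2.5(a). For $a$ close to $\alpha$, it follows that $\sum_t\delta_t^2(\theta_n)\to0$ in mean. Apply Lemma A.1 with $c_0=1$.

**(b)** As in nonregular regression (Smith, 1994), we fit the endpoint $m_t=\mu-1/(b^{\rm T}Z_t)$, where $b=\beta/\sigma$. We use only the most extreme well-populated part of the design. Write $Z_t=(1,Y_t)$ and $z_n=\log n/\log\log n$.

*The estimator.* By equivalence of norms on polynomials, there is an integer $N_0$ with the following property. Cut a cube in $\mathbb R^p$ into $N_0^p$ congruent closed *cells*. If a polynomial of degree at most two is bounded by $\delta$ in absolute value at one point of each cell, then it is bounded by $2\delta$ on the cube.

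A *box* is a nondegenerate cube in $[0,\log n]^p$, parallel to the axes, with integer vertices. It is *full* if each of its cells contains $Y_t$ for at least $e^{2z_n}$ times $t\le n$. The *fit* of a full box is a minimizer of

$$\max_{\text{cells}}\ \Big|\min_{t:\,Y_t\in\text{cell}}\Big(X_t-\mu'+\frac1{b'^{\rm T}Z_t}\Big)\Big|\qquad\text{over }(\mu',b')\in\mathbb R\times[1/\log n,\log n]^{p+1}.$$

First take the full box whose lower corner $v$ maximizes $\sum_jv_j$, and call its fit $(\tilde\mu,\tilde b)$. Then take the full box that maximizes $\sum_{j\geq1}\tilde b_jv_j$. Its fit is $(\hat\mu_n,\hat b_n)$. If no box is full, use an arbitrary value.

*Accuracy of a fit.* Visits to a cell are predictable. So the probability that a given cell has at least $e^{2z_n}$ visits, all with $e^{-G_t}<z_n$, is at most $\exp(-e^{z_n})$. There are only $(\log n)^{O(1)}$ cells.

By (2.4), with probability tending to one, every cell of every full box therefore has a visit with
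$$D_t\le\delta:=Cz_n^{-\sum_j\beta_jv_j}.$$
The criterion is then at most $\delta$ at $(\mu,b)$, and hence also at the fit $(\mu',b')$.

Let $\Delta(y)$ be the fitted endpoint minus the true endpoint at $Z=(1,y)$. Each cell contains a point with $\Delta\le2\delta$ and a point with $\Delta\ge-\delta$. By continuity it contains a point with $|\Delta|\le2\delta$. Now

$$\Delta(y)\,(b'^{\rm T}Z)(b^{\rm T}Z)=(\mu'-\mu)(b'^{\rm T}Z)(b^{\rm T}Z)+(b'-b)^{\rm T}Z$$

is a polynomial in $y$ of degree at most two. It is bounded by $\delta(\log n)^{O(1)}$ on the box, and so are its coefficients. The coefficient of $y_1^2$ is $(\mu'-\mu)b_1'b_1$. This controls $\mu'-\mu$, and the other coefficients then control $b'-b$. Thus, simultaneously for all full boxes,

$$|\mu'-\mu|+|b'-b|\le z_n^{-\sum_j\beta_jv_j}(\log n)^{O(1)}.\tag{A.16}$$

*Existence of an extreme full box.* Fix $a>\alpha$ and take $(u,g)$ from (A.7). Put $y_k=\kappa\sqrt{u_kg_k/2}$, so that $\sum_{k\le p}\beta_ky_k>1$. Let $\mathcal W$ be a cube with lower corner $(y_1,\dots,y_p)$, so small that

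$$\sum_{k\le p}g_k(y_k'/y_k)^2+\sum_{k>p}g_k<a\qquad\text{for all }y'\in\mathcal W.$$

We claim that $P(Y_0/z\in\mathcal W')\ge e^{-a\bar z}$ for each fixed subcube $\mathcal W'$ and all large $z$.

Impose the conditions defining $B_z$ and $B_z'$ for $k>p$ only, with $M$ large. They have probability $\exp\{-(\sum_{k>p}g_k+o(1))\bar z\}$. Variables that are independent of $G_{-1},\dots,G_{-p}$ keep the bounds of Section A.3. Thus
$$u_p-o(1)\le\xi_{-p}/z\le C,\qquad y_k-o(1)\le\psi(X_{-k})/z\le C\quad(p<k\le2p).$$

Now generate $X_{-p},\dots,X_{-1}$ in turn. Suppose that $u_k-o(1)\le\xi_{-k}/z\le C$, and let $[y_k',y_k'']$ be the $k$-th side of $\mathcal W'$. By (A.5) and (A.6), the conditional probability that $\psi(X_{-k})/z$ falls in this side is at least $\exp\{-(g_k(y'_k/y_k)^2+o(1))\bar z\}$. On this event, (2.2) gives the required bounds for $\xi_{-k+1}$. Multiplying the probabilities proves the claim.

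Take $a'>a$ and $z=z_n/a'$. The expected number of visits to $z\mathcal W'$ is at least $n^{1-a/a'+o(1)}$, while $e^{2z_n}=n^{o(1)}$. Each cell of a largest box inside $z\mathcal W$ eventually contains $z\mathcal W'$ for a fixed subcube $\mathcal W'$. By (A.1), this box is full with probability tending to one. Its corner satisfies $\sum_j\beta_jv_j\ge z_n/a'$.

It follows that the first selected box has $\sum_j\beta_jv_j\ge cz_n$. Since $z_n\log z_n\sim\log n$, (A.16) shows that $\tilde b$ is consistent. The second selected box therefore has $\sum_j\beta_jv_j\ge(1-o_P(1))z_n/a'$. By (A.16), its error is at most $n^{-1/a'+o_P(1)}$. As $a'$ may be arbitrarily close to $\alpha$, (b) follows.

**(c)** Let $z=(M+1)z_n$. By Theorem 2.5(a) with $\alpha=0$, the event $\{\xi_t>z,\ e^{-G_t}>z\}$ has probability $n^{-o(1)}$. By (A.1), it occurs for some $t\le n$ with probability tending to one. For this $t$, we have $D_t\le Cz^{-z}=n^{-M-1+o(1)}$. ∎

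### A.6 Proof of Theorem 2.8

We use only the following facts: Proposition 2.1 applies, the scale is constant, and $\xi_t\ge\xi_*>0$. The last part of Section A.2 then gives ${\rm E}\Gamma(1+2\xi_0)<\infty$. So for each $\delta>0$, the probability $P(\xi_0>\delta\log x)$ decays faster than any power of $x$. In contrast, monotonicity of $q$ gives $P(X_0>x)\ge cx^{-1/\xi_*}$ for large $x$.

By (A.5), the events $X_j>x$ and $\xi_j\le\delta\log x$ together force $G_j\ge1/\delta-o(1)$. Since $G_j$ is independent of $X_0$,

$$\limsup_{x\to\infty}P(X_j>x\mid X_0>x)\le e^{-1/\delta}.$$

Letting $\delta\downarrow0$ gives the first assertion.

Uniform ergodicity also gives $P(X_j>x\mid X_0>x)\le P(X_0>x)+Ce^{-cj}$. Use the first assertion for finitely many lags and this bound for the others. Then

$$\limsup_{n\to\infty}\ n\sum_{1\le j\le n/k}P(X_0>x_n,\,X_j>x_n)\le\tau^2/k .$$

This yields Leadbetter's condition $D'(x_n)$, and $D(x_n)$ follows from mixing. Under these two conditions, $P(\max_{t\le n}X_t\le x_n)\to e^{-\tau}$ by Leadbetter, Lindgren and Rootzén (1983, Thm. 3.4.1). ∎
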